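\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the $\epsilon$-Nash Property for a Class of Mean-Field Games with Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the large-population \emph{best time to sell} problem with \emph{relative performance} introduced by Huang and Xie. Its $N$ agents hold independent geometric Brownian motions, and the discount rate is positive and larger than the return rate. Their main theorem asserts that the threshold rules given by the consistency condition form an $\epsilon$-Nash equilibrium, with $\epsilon=O(1/\sqrt N)$. We give a short, self-contained proof under the same assumptions. Bernoulli's inequality bounds the payoffs of all deviations by one martingale, so no limiting stopping problem has to be solved and no moment estimate for a deviation is needed. The proof allows deviations with full information and gives $\epsilon=O(1/N)$.
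\end{abstract}

\begin{IEEEkeywords}
Consistency condition; $\epsilon$-Nash equilibrium; Martingale; Mean-field optimal stopping; Relative performance
\end{IEEEkeywords}

\section{Introduction}

In a large-population system, each agent is affected by the others only through an average. The mean-field game (MFG) method of \cite{hmc06}, \cite{LL07} replaces this average by a deterministic quantity and so produces decentralized strategies. One must then show that, in the original finite population, an agent gains little by leaving its strategy. For games in which the strategies are stopping times, see \cite{bdt}, \cite{cdl}, \cite{cdd}, \cite{nutz} and the references therein.

Huang and Xie \cite{HX} proposed a game of this kind in which each agent chooses when to sell an asset and compares the proceeds with the population average. Their main result, \cite[Theorem 4.1]{HX}, is the $\epsilon$-Nash property of a common threshold rule. Their argument has three parts. An auxiliary limiting problem is solved by the free-boundary theory of optimal stopping. A lemma then asserts that every discounted stopped state has a finite second moment. Finally, two Cauchy--Schwarz estimates compare the true and limiting payoffs, with an error $O(1/\sqrt N)$. We are not aware of another proof for this model. The general approximation result in \cite{cdd} is set on a finite horizon, whereas the horizon here is infinite.

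The proof below rests on one observation. The payoff of the threshold rule \emph{equals}, and the payoff of any deviation is \emph{at most}, the expectation of a smooth function of an average of bounded independent variables. The consistency condition makes these two functions agree at the mean. This has three consequences. (i) The auxiliary problem and its free-boundary equation are not needed. The tools are optional sampling, Bernoulli's inequality and Taylor's formula. (ii) The second-moment lemma is not needed either. This also closes a gap, since that lemma fails on part of the parameter range (Remark \ref{moment}). (iii) The error improves to $O(1/N)$, uniformly over deviations which may observe all agents.

The ingredients have earlier sources. Bounding a discounted reward by a multiple of a positive martingale is the method of Beibel and Lerche \cite{BL} for a single agent; see also Gerber and Shiu \cite{GS} for the use of optional sampling with perpetual options. We apply that method inside the $N$-agent game, with a random multiple determined by the other agents. Handling full-information deviations by revealing independent noise in advance is a known device, used for instance in \cite[Section 6]{cdd} and \cite{DF}. Our last step is the classical estimate for the bias of a smooth function of a sample mean. An error of order $1/N$ was obtained in \cite{DRS} for a different relative performance game, concerning consumption and investment.

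Section II describes the game, and Section III gives its consistency condition. Section IV proves the $\epsilon$-Nash property, and Section V concludes. The natural resource model and the inverse problem of \cite{HX} play no part in their Theorem 4.1 and are not considered here.

\section{Formulation}

\subsection{States and information}

Let $W_1,\dots,W_N$ be independent standard Brownian motions on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Write $\{\mathcal F^i_t\}$ for the augmented filtration of $W_i$, and put $\mathcal F_t=\bigvee_{i=1}^N\mathcal F_t^i$. The stopping times of these filtrations form the sets $\mathcal S^i$ and $\mathcal S$, so that $\mathcal S^i\subset\mathcal S$. Agent $\mathcal A_i$ holds an asset with value
\begin{equation}\nonumber
dx_i(t)=\alpha x_i(t)\,dt+\sigma x_i(t)\,dW_i(t),\qquad x_i(0)=x.
\end{equation}
It discounts at rate $\beta$ and pays a fee $K$ on selling. Stopping times may be infinite, in which case all discounted quantities are taken to be zero.

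\subsection{Payoff with relative performance}

As in \cite{HX}, the parameters satisfy
\begin{equation}\label{ass}
\sigma,\ x,\ K,\ l_1,\ l_2>0,\qquad \theta\in[0,1],\qquad \beta>\max\{\alpha,0\}.
\end{equation}
The convex combination of absolute and relative performance is described by the weight
\begin{equation}\nonumber
g(s):=\theta+\frac{1-\theta}{l_1+l_2s},\qquad s\ge0,
\end{equation}
which is positive, nonincreasing and smooth. If $\mathcal A_i$ uses $\tau_i$ and the others use $\tau_{-i}=(\tau_j)_{j\ne i}$, its payoff is
\begin{equation}\label{payoff}
\mathcal J_i(\tau_i,\tau_{-i})=\mathbb E\left\{e^{-\beta\tau_i}\left[x_i(\tau_i)\,g\Big(\frac1N\sum_{j=1}^Ne^{-\beta\tau_j}x_j(\tau_j)\Big)-K\right]\right\}.
\end{equation}
The integrand is at least $-K$, so the expectation is well defined. The game in which each agent maximizes \eqref{payoff} is Problem (I) of \cite{HX}.

\section{Consistency condition}

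Put $Q(q):=\frac12\sigma^2q(q-1)+\alpha q-\beta$. Since $Q(0)<0$ and $Q(1)<0$, this quadratic has a unique positive root $k$, and $k>1$. It is denoted by $k_2$ in \cite{HX}. The explicit solution of the state equation gives
\begin{equation}\label{power}
e^{-\beta t}\big(x_i(t)/x\big)^q=e^{Q(q)t}\exp\Big(q\sigma W_i(t)-\tfrac12q^2\sigma^2t\Big),
\end{equation}
which is a martingale when $q=k$.

The consistency condition, or Nash certainty equivalence (NCE) equation, for $\bar\theta_1>0$ is
\begin{equation}\label{nce}
\bar\theta_1=g(m),\qquad\text{where}\quad x^*:=\frac{K}{\bar\theta_1}\cdot\frac{k}{k-1},\quad m:=x^*\Big(\frac{x}{x^*}\Big)^k.
\end{equation}
For $\theta<1$ this is a rearrangement of \cite[equation (23)]{HX}. For $\theta=1$ it reads $\bar\theta_1=1$. The next statement is \cite[Proposition 3.1]{HX}, and we include its monotonicity argument for completeness.

\begin{proposition}
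Under \eqref{ass}, equation \eqref{nce} has exactly one solution $\bar\theta_1>0$.
\end{proposition}

\begin{IEEEproof}
As a function of $\bar\theta_1\in(0,\infty)$, $m$ is a positive multiple of $\bar\theta_1^{\,k-1}$. Hence $\bar\theta_1-g(m)$ is continuous and increases strictly from $-g(0)<0$ to $+\infty$.
\end{IEEEproof}

This solution does not depend on $N$. The decentralized rules and their discounted proceeds are
\begin{equation}\label{rule}
\tau_i^*:=\inf\{t\ge0:\ x_i(t)\ge x^*\},\qquad y_i:=e^{-\beta\tau_i^*}x_i(\tau_i^*).
\end{equation}
It is assumed in \cite[Section III-A]{HX} that $x<x^*$. We work with $x\le x^*$, and treat the remaining case in Remark \ref{immediate}. By \eqref{power},
\begin{equation}\nonumber
M_i(t):=e^{-\beta t}\big(x_i(t)/x^*\big)^k
\end{equation}
is a positive continuous martingale with $M_i(0)=m/x^*$.

\begin{lemma}\label{mean}
Assume \eqref{ass} and $x\le x^*$. Then $y_i=x^*e^{-\beta\tau_i^*}$, and $y_1,\dots,y_N$ are independent and identically distributed in $[0,x^*]$ with mean $m$.
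\end{lemma}

\begin{IEEEproof}
By continuity, $x_i(\tau_i^*)=x^*$ when $\tau_i^*<\infty$, and each $y_i$ is the same function of $W_i$. Only the mean remains. Up to time $\tau_i^*$ we have $M_i(t)\le e^{-\beta t}$. Thus $M_i(t\wedge\tau_i^*)$ is bounded by $1$ and tends to $e^{-\beta\tau_i^*}$ as $t\to\infty$, also on $\{\tau_i^*=\infty\}$. Optional sampling gives $\mathbb Ee^{-\beta\tau_i^*}=m/x^*$.
\end{IEEEproof}

\section{Analysis of the $\epsilon$-Nash equilibrium}

\begin{definition}
Stopping rules $\tau_i\in\mathcal S^i$, $1\le i\le N$, form an $\epsilon$-Nash equilibrium if
$\mathcal J_i(\hat\tau_i,\tau_{-i})\le\mathcal J_i(\tau_i,\tau_{-i})+\epsilon$ for every $i$ and every $\hat\tau_i\in\mathcal S^i$.
\end{definition}

We use optional sampling in the following standard form: if $X$ is a nonnegative continuous supermartingale and $\tau$ is a stopping time, then
\begin{equation}\label{os}
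\mathbb E\big[X(\tau)1_{\{\tau<\infty\}}\big]\le\mathbb EX(0).
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{ass}, let $x^*$ be given by \eqref{nce}, and suppose $x\le x^*$. There is a constant $C$, depending only on the parameters in \eqref{ass}, such that
\begin{equation}\nonumber
\mathcal J_i(\hat\tau_i,\tau_{-i}^*)\le\mathcal J_i(\tau_i^*,\tau_{-i}^*)+\frac CN
\end{equation}
for all $N\ge1$, $1\le i\le N$ and $\hat\tau_i\in\mathcal S$. In particular, the rules \eqref{rule} form an $\epsilon$-Nash equilibrium with $\epsilon=C/N$.
\end{theorem}

\begin{IEEEproof}
Put $\bar y:=\frac1N\sum_jy_j$ and $y_{-i}:=\frac1N\sum_{j\ne i}y_j$. Define two smooth functions on $[0,x^*]$ by
\begin{equation}\nonumber
\Psi(s):=\frac{s}{x^*}\big(x^*g(s)-K\big),\qquad
\Phi(s):=\frac{m}{x^*}\cdot\frac{K}{k-1}\Big(\frac{g(s)}{g(m)}\Big)^k.
\end{equation}
Condition \eqref{nce} says that $x^*g(m)=Kk/(k-1)$. Hence $\Phi(m)=\Psi(m)$.

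\emph{Step 1: the threshold rule.} By Lemma \ref{mean} and the symmetry of $y_1,\dots,y_N$,
\begin{equation}\label{lower}
\mathcal J_i(\tau_i^*,\tau_{-i}^*)=\mathbb E\Big[\frac{y_i}{x^*}\big(x^*g(\bar y)-K\big)\Big]=\mathbb E\Psi(\bar y).
\end{equation}

\emph{Step 2: an arbitrary deviation.} Since $g$ is nonincreasing, deleting the $i$th term from the average in \eqref{payoff} can only raise the payoff. Thus
\begin{equation}\nonumber
\mathcal J_i(\hat\tau_i,\tau_{-i}^*)\le\mathbb E\Big[e^{-\beta\hat\tau_i}\big(x_i(\hat\tau_i)g(y_{-i})-K\big)\Big].
\end{equation}
Apply Bernoulli's inequality $ku-(k-1)\le u^k$ to $u=x_i(t)g(y_{-i})/(x^*g(m))$, and multiply by $e^{-\beta t}K/(k-1)$. This gives, for all $t\ge0$,
\begin{equation}\nonumber
e^{-\beta t}\big(x_i(t)g(y_{-i})-K\big)\le\Phi(y_{-i})\,\frac{M_i(t)}{M_i(0)}.
\end{equation}
Enlarge each $\mathcal F_t$ by the entire paths of $W_j$, $j\ne i$. In the enlarged filtration, $\hat\tau_i$ is still a stopping time, $M_i$ is still a martingale by independence, and the bounded factor $\Phi(y_{-i})$ is known at time $0$. The right-hand side is therefore a positive martingale, and \eqref{os} yields
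\begin{equation}\label{upper}
\mathcal J_i(\hat\tau_i,\tau_{-i}^*)\le\mathbb E\Phi(y_{-i}).
\end{equation}

\emph{Step 3: comparison.} By Lemma \ref{mean}, $\mathbb E\bar y=m$ and $\mathbb Ey_{-i}=m-m/N$, while
\begin{equation}\nonumber
\mathbb E(\bar y-m)^2=\frac{\operatorname{Var}y_1}{N}\qquad\text{and}\qquad
\mathbb E(y_{-i}-m)^2=\frac{(N-1)\operatorname{Var}y_1+m^2}{N^2}
\end{equation}
are both at most $(x^*)^2/N$. Since $\Phi(m)=\Psi(m)$, Taylor's formula at $m$ gives
\begin{equation}\nonumber
\mathbb E\Phi(y_{-i})-\mathbb E\Psi(\bar y)\le\frac CN,\qquad
C:=m|\Phi'(m)|+\frac{(x^*)^2}{2}\Big(\max_{[0,x^*]}|\Phi''|+\max_{[0,x^*]}|\Psi''|\Big).
\end{equation}
Together with \eqref{lower} and \eqref{upper}, this proves the theorem.
\end{IEEEproof}

The following remarks are not used in the proof. The first covers the case excluded in \cite{HX}, and the second explains why we avoid second moments of deviations.

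\begin{remark}\label{immediate}
The conclusion of Theorem \ref{main} also holds when $x>x^*$. Then all agents sell at time $0$, and $\mathcal J_i(\tau_i^*,\tau_{-i}^*)=xg(x)-K$. Put $c:=g(x-x/N)$. Since $m=x(x/x^*)^{k-1}>x$, we have $c\ge g(m)$, and so $cx>Kk/(k-1)$. Hence $q:=cx/(cx-K)$ lies in $(1,k)$, and \eqref{power} is a supermartingale because $Q(q)<0$. Bernoulli's inequality now reads $cz-K\le(cx-K)(z/x)^q$ for $z\ge0$. Deleting the $i$th term as in Step 2 and using \eqref{os}, we get $\mathcal J_i(\hat\tau_i,\tau_{-i}^*)\le cx-K$ for every $\hat\tau_i\in\mathcal S$. The gain is thus at most $x(c-g(x))\le x^2|g'(0)|/N$.
\end{remark}

\begin{remark}\label{moment}
Put $Z(t):=e^{-\beta t}x_i(t)$. Lemma 4.1 of \cite{HX} asserts that $\mathbb EZ(\tau)^2<\infty$ for every $\tau\in\mathcal S$. This fails when $\alpha<\beta<\alpha+\sigma^2/2$. In that range $p:=1+2(\beta-\alpha)/\sigma^2$ lies in $(1,2)$, and $Z(t)=x\exp(\sigma W_i(t)-\frac12p\sigma^2t)$. So $Z^p$ is a martingale which tends to $0$. Let
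\begin{equation}\nonumber
H:=\exp\Big(\frac{W_i(1)^2}{2-p}\Big),\qquad
\tau:=\inf\big\{t\ge1:\ Z(t)/Z(1)\notin(\tfrac12,H)\big\}.
\end{equation}
Then $\tau\in\mathcal S^i$ is almost surely finite. Let $\pi$ be the conditional probability, given $\mathcal F_1^i$, that the exit occurs at $H$. Optional sampling gives $1\le\pi H^p+\frac12$. Therefore
\begin{equation}\nonumber
\mathbb EZ(\tau)^2\ge\mathbb E\big[Z(1)^2H^2\pi\big]\ge\tfrac12\,\mathbb E\big[Z(1)^2e^{W_i(1)^2}\big]=+\infty.
\end{equation}
Theorem \ref{main} shows that the $\epsilon$-Nash property holds in this range nevertheless.
\end{remark}

\section{Conclusion}

Under the assumptions of Huang and Xie, we have proved the $\epsilon$-Nash property of their threshold rules for the best time to sell game, with $\epsilon=O(1/N)$ and against deviations with full information. The proof works directly with the finite population and bounds all deviations by one martingale. Of the weight $g$, the proof of Theorem \ref{main} uses only that it is positive, nonincreasing and twice continuously differentiable on $[0,\infty)$, so it covers other relative performance criteria with these properties. It does rely on the independence of the agents' noises, and models with a common noise would need a further argument.

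\end{document}
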